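# A sharp threshold for spectral bounds of sparse Hessian matrices on hyperrectangles

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how accurately the eigenvalues of a sparse Hessian $\nabla^2\varphi(x)$ can be bounded on a hyperrectangle in polynomial time. Assume every row has at most $\Delta\ge3$ off-diagonal entries that do not vanish identically, and let $\rho_\Delta=\Delta/(2\sqrt{\Delta-1})$. For polynomials of fixed degree and every fixed $\rho>\rho_\Delta$, we compute guaranteed bounds that are at most $\rho$ times as wide as the tight ones. The cost is a multiple of one function evaluation, with a constant that is large but independent of the dimension and the hyperrectangle. For general codelists with this sparsity, the same holds up to a computable discretization term.

Conversely, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, for every $\rho<\rho_\Delta$ there is a fixed degree at which no polynomial-time method achieves the factor $\rho$. In the same sense, convexity of sparse polynomials can be certified in linear time below the condition number $(\rho_\Delta+1)/(\rho_\Delta-1)$, and not in polynomial time above it.

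## 1. Introduction

We identify the exact limit of what sparsity can contribute to the efficient computation of Hessian spectral bounds, where sparsity is measured by the number of nonzeros per row. Consider a twice continuously differentiable function $\varphi:\mathcal U\subseteq\mathbb R^n\to\mathbb R$ and a closed hyperrectangle $\mathcal B=[x_1]\times\dots\times[x_n]\subset\mathcal U$. The *tight bounds* $[\lambda^*]=[\underline\lambda^*,\overline\lambda^*]$ are

$$
\underline\lambda^*=\min_{x\in\mathcal B}\lambda_{\min}(\nabla^2\varphi(x)),\qquad
\overline\lambda^*=\max_{x\in\mathcal B}\lambda_{\max}(\nabla^2\varphi(x)),
$$

and the problem reads as follows:

$$
\text{Find a narrow interval }[\lambda]=[\underline\lambda,\overline\lambda]\text{ with }[\lambda^*]\subseteq[\lambda].\tag{1.1}
$$

Global optimization methods solve (1.1) repeatedly. A nonnegative $\underline\lambda$ certifies convexity on $\mathcal B$, and a negative one supplies the parameter of the $\alpha$BB underestimator [1]. If $\underline\lambda^*>0$, we call $\overline\lambda^*/\underline\lambda^*$ the *condition number* of $\varphi$ on $\mathcal B$.

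Two families of methods are established. The first encloses all Hessians in an interval matrix and applies Gershgorin's criterion [1] or the exponential-time method of Hertz and Rohn [14, 20]. The second, due to Mönnigmann [18], propagates eigenvalue bounds through the codelist of $\varphi$. It needs $\mathcal O(n)N(\varphi)$ operations, where $N(\varphi)$ is the length of the codelist. Schulze Darup and Mönnigmann [21] showed that this arithmetic becomes considerably more accurate if it works with reduced Hessians, i.e., if it exploits sparsity. They measured its accuracy against the other methods. This leaves the question of how close an efficient method can come to $[\lambda^*]$ itself.

We briefly recall what is known about this question. Ahmadi and Hall [2] proved that deciding convexity on a hyperrectangle is strongly NP-hard for cubic polynomials (see [23] for signomials). This excludes tight bounds in general but does not identify an achievable factor. The matrix cube theorem of Ben-Tal and Nemirovski [3] gives a guarantee in terms of an enlarged hyperrectangle. It requires the Hessian to be affine in $x$.

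Our purpose is to find the optimal factor. Assume the Hessian has at most $\Delta\ge3$ structurally nonzero off-diagonal entries per row, and let

$$
\rho_\Delta=\frac{\Delta}{2\sqrt{\Delta-1}},\qquad
\kappa_\Delta=\frac{\rho_\Delta+1}{\rho_\Delta-1}=\frac{\Delta+2\sqrt{\Delta-1}}{\Delta-2\sqrt{\Delta-1}}.\tag{1.2}
$$

For polynomials of any fixed degree, we show that the width of $[\lambda]$ can be brought within any fixed factor $\rho>\rho_\Delta$ of the tight width with $\mathcal O(N(\varphi))$ operations. Every fixed factor $\rho<\rho_\Delta$ is NP-hard under randomized reductions, at a degree that depends on $\Delta$ and $\rho$. The corresponding threshold for convexity certificates is the condition number $\kappa_\Delta$. For $\Delta=3$, for example, the unavoidable overestimation is about $6\,\%$, and $\kappa_3\approx34$. In contrast, both established families can overestimate by a factor arbitrarily close to $\Delta$.

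The algorithm inspects only reduced Hessians on small neighborhoods in the sparsity graph. For adjacency and Laplace operators, the relation between volume growth, local spectra, and the number $2\sqrt{\Delta-1}$ is well known [11, 15, 19], and localization of operator norms is studied in [6]. The version we need allows arbitrary signs and diagonals. It follows from a short Chebyshev argument in the spirit of Carne [5].

The lower bound is the harder part. Its closest precursors are the results of Lee and Manurangsi [16] and Minzer and Zheng [17] on constraint systems of bounded degree. Those results limit the *total* number of satisfied constraints. An eigenvector, however, can concentrate on a vanishing fraction of the variables. We therefore prove hardness with a nearly optimal limit on *every subset* of the variables. We then realize the constraints as second derivatives without additional variables or couplings.

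Section 2 fixes the notation. The algorithm is given in Sect. 3. The lower bound and the main result (Thm. 4.9) follow in Sect. 4. We compare with the established methods in Sect. 5 and conclude in Sect. 6.

## 2. Notation and Preliminaries

An interval $[a]=[\underline a,\overline a]$ has midpoint $\operatorname{mid}[a]$ and radius $\operatorname{rad}[a]$. Its dilation by $\rho\ge1$ is

$$
\rho\odot[a]=\operatorname{mid}[a]+\rho\operatorname{rad}[a]\,[-1,1].
$$

The upper endpoint equals $\frac{\rho+1}2\overline a-\frac{\rho-1}2\underline a$, and the lower one is analogous. Hence $[a]\subseteq[b]$ implies $\rho\odot[a]\subseteq\rho\odot[b]$.

A codelist is a finite sequence of elementary operations that evaluates $\varphi$ (see [21]). We count the $n$ input lines, so $N(\varphi)\ge n$. Automatic differentiation evaluates a Hessian-vector product with $\mathcal O(N(\varphi))$ operations [12]. Carrying out these operations in interval arithmetic encloses the product on a hyperrectangle.

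For an index set $\mathcal J$, the *reduced Hessian* $\nabla^2_{\mathcal J}\varphi(x)$ is the principal submatrix with indices in $\mathcal J$. By interlacing, its eigenvalues lie in $[\lambda^*]$ for all $x\in\mathcal B$. Shrinking $\mathcal U$ if necessary, we take it to be an open hyperrectangle.

**Definition 2.1 (sparsity graph).** A graph $G$ on $\{1,\dots,n\}$ is a sparsity graph of $\varphi$ if $\partial^2\varphi/\partial x_i\partial x_j$ vanishes on $\mathcal U$ whenever $i\ne j$ are not adjacent. We denote the set of indices at distance at most $k$ from $i$ by $\mathcal J_i^k$ and let $\nu_k=\max_i|\mathcal J_i^k|$.

We assume $G$ is given. Like the index sets in [21], it needs to be determined only once for each function. Since $\partial\varphi/\partial x_j$ depends only on the variables in $\mathcal J_j^1$,

$$
\nabla^2_{\mathcal J_i^k}\varphi(x)\ \text{ depends only on the variables in }\mathcal J_i^{k+1}.\tag{2.1}
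$$

## 3. Computation of eigenvalue bounds from reduced Hessians

Reduced Hessians on small neighborhoods are cheap to analyze, but they underestimate the spectrum. The following example shows how much can be lost.

**Example 1 (quadratic function on a graph without short cycles).** Let $G$ be $\Delta$-regular and bipartite with girth greater than $2k+1$, and let $\varphi(x)=\sum_{\{i,j\}\in G}x_ix_j$. The Hessian is the adjacency matrix, so $[\lambda^*]=[-\Delta,\Delta]$. Every $\mathcal J_i^k$ induces a tree. By Lem. A.1 in the appendix with $d=1$, all eigenvalues of these reduced Hessians have modulus at most $2\sqrt{\Delta-1}$. They must be dilated by at least $\rho_\Delta$ to give valid bounds.

### 3.1. From reduced Hessians to the full Hessian

For large $k$, Exmp. 1 is the worst case.

**Lemma 3.1 (spectral bounds from neighborhoods).** *Let $H$ be symmetric with $H_{ij}=0$ for all nonadjacent $i\ne j$, and let $k\ge1$. Assume the eigenvalues of the principal submatrices on all $\mathcal J_i^k$ lie in $[a]$. Then the eigenvalues of $H$ lie in $\theta_k\odot[a]$, where*

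$$
\theta_k=\cosh\Big(\tfrac1k\operatorname{arcosh}\sqrt{\nu_k}\Big).\tag{3.1}
$$

*If $G$ has maximum degree at most $\Delta$, with $\Delta\ge3$, then $\theta_k\le12^{1/(2k)}\rho_\Delta$.*

*Proof.* By a limiting argument we may assume $\operatorname{rad}[a]>0$. After shifting and scaling $H$, we have $[a]=[-1,1]$. Let $Hv=\lambda v$ with $v\neq0$, and choose $i$ such that $|v_i|$ is maximal.

Let $T_k$ be the Chebyshev polynomial of degree $k$. Walks of length at most $k$ that start at $i$ stay in $\mathcal J_i^k$. Thus $z=T_k(H)e_i$ is supported in $\mathcal J_i^k$, and it can be computed with the principal submatrix in place of $H$. Since $|T_k|\le1$ on $[-1,1]$, we obtain $\|z\|\le1$. Consequently,

$$
|T_k(\lambda)|\,|v_i|=|z^Tv|\le\sqrt{\nu_k}\,|v_i|.
$$

For $|\lambda|\ge1$ we have $|T_k(\lambda)|=\cosh(k\operatorname{arcosh}|\lambda|)$, which proves $|\lambda|\le\theta_k$.

For the last claim, note that $\nu_k\le1+\Delta\sum_{j=0}^{k-1}(\Delta-1)^j\le3(\Delta-1)^k$ and $\operatorname{arcosh}y\le\ln(2y)$. The argument of $\cosh$ in (3.1) is therefore at most $\frac12\ln(\Delta-1)+\frac1{2k}\ln12$. Now use $\cosh(y+t)\le\exp(t)\cosh y$ for $t\ge0$ and $\cosh(\frac12\ln(\Delta-1))=\rho_\Delta$. ∎

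### 3.2. Numerical computation of the bounds

By (2.1), each reduced Hessian depends on few variables. A coloring, as used for sparse derivatives since [7], lets us sample all of them at the same time.

**Algorithm 3.2.** Let $G$ have maximum degree at most $\Delta$. Choose integers $k,M\ge1$ and a tolerance $\epsilon\in(0,1)$.

1. Color the indices greedily with $p\le\nu_{2k+2}$ colors such that distinct indices at distance at most $2k+2$ differ in color.
2. Split every $[x_j]$ into $M$ equal parts. For $\sigma\in\{1,\dots,M\}^p$, let $\mathcal B^\sigma$ be the hyperrectangle that uses part $\sigma_l$ for all variables of color $l$. Let $x^\sigma$ be its midpoint.
3. For all $\sigma$ and $i$, enclose the spectrum of $\nabla^2_{\mathcal J_i^k}\varphi(x^\sigma)$ in an interval that lies in the $(1+\epsilon)$-dilation of the hull of this spectrum. Let $[s]$ be the hull of all these intervals.
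4. Return one of the following.
   - **(P)** If $\varphi$ is a polynomial of degree at most $D$ and $M>\nu_{k+1}D^2$, return
   $$[\lambda]=\frac{\theta_k}{1-\nu_{k+1}D^2/M}\odot[s].$$
   - **(I)** For a general codelist, enclose the structurally nonzero Hessian entries on every $\mathcal B^\sigma$ by interval arithmetic, which we assume to be defined there. Let $w$ be the largest width of these enclosures, and return
   $$[\lambda]=\theta_k\odot\big([s]+(\Delta+1)[-w,w]\big).$$

In general, the sets $\mathcal B^\sigma$ cover only a tiny part of $\mathcal B$. The bounds are nevertheless valid on all of $\mathcal B$.

**Proposition 3.3 (validity and accuracy).** *Both variants satisfy $[\lambda^*]\subseteq[\lambda]$. Moreover,*

$$
[\lambda]\subseteq\frac{(1+\epsilon)\theta_k}{1-\nu_{k+1}D^2/M}\odot[\lambda^*]\qquad\text{for (P)},\tag{3.2}
$$

$$
[\lambda]\subseteq\big((1+\epsilon)\theta_k\big)\odot[\lambda^*]+\theta_k(\Delta+1)[-w,w]\qquad\text{for (I)}.\tag{3.3}
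$$

*Proof.* Interlacing gives $[s]\subseteq(1+\epsilon)\odot[\lambda^*]$, which implies (3.2) and (3.3).

To prove validity, fix $x\in\mathcal B$ and $i$, and write $\mathcal J=\mathcal J_i^k$. The indices in $\mathcal J_i^{k+1}$ have distinct colors. Hence there are $\sigma$ and $x'\in\mathcal B^\sigma$ such that $x'$ agrees with $x$ on $\mathcal J_i^{k+1}$. By (2.1), $\nabla^2_{\mathcal J}\varphi(x)=\nabla^2_{\mathcal J}\varphi(x')$.

For (I), the symmetric matrix $\nabla^2_{\mathcal J}\varphi(x')-\nabla^2_{\mathcal J}\varphi(x^\sigma)$ has at most $\Delta+1$ nonzeros per row, each of modulus at most $w$. The eigenvalues of $\nabla^2_{\mathcal J}\varphi(x)$ therefore lie in $[s]+(\Delta+1)[-w,w]$.

For (P), fix a unit vector $u$ and consider the polynomial $g(y)=u^T\nabla^2_{\mathcal J}\varphi(y)u-\operatorname{mid}[s]$. It depends on at most $\nu_{k+1}$ variables. Let $\|g\|$ be its maximum modulus on $\mathcal B$. Markov's inequality for polynomials gives $\operatorname{rad}[x_j]\,|\partial g/\partial y_j|\le D^2\|g\|$ on $\mathcal B$. Since $|x_j'-x_j^\sigma|\le\operatorname{rad}[x_j]/M$,

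$$
|g(x)|=|g(x')|\le\operatorname{rad}[s]+\nu_{k+1}D^2\|g\|/M.
$$

Maximizing over $x$ yields $\|g\|\le\operatorname{rad}[s]/(1-\nu_{k+1}D^2/M)$.

In both cases, Lem. 3.1 completes the proof. ∎

**Proposition 3.4 (numerical complexity).** *Algorithm 3.2 needs at most $C\,M^pN(\varphi)$ operations, where $C$ and $p$ are bounded in terms of $\Delta$, $k$, and $\epsilon$.*

*Proof.* Step 1 and the sets $\mathcal J_i^k$ cost $\mathcal O(n)$ operations. Let $j\in\mathcal J_i^1$, and let $z$ be the indicator vector of the color class of $j$. Then $(\nabla^2\varphi\,z)_i=(\nabla^2\varphi)_{ij}$. Thus $p$ Hessian-vector products give all entries at $x^\sigma$, or enclosures on $\mathcal B^\sigma$.

Gershgorin's interval for a symmetric matrix of order at most $\nu_k$ lies in the $\nu_k$-dilation of the hull of its spectrum. Starting from it, $\lceil\log_2(2\nu_k/\epsilon)\rceil$ bisection steps per endpoint suffice for step 3. Each step is a definiteness test of order at most $\nu_k$. The cost is thus $\mathcal O(N(\varphi))$ for each $\sigma$. ∎

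If $\theta_k$ is rounded up to a rational number, variant (P) uses rational operations only. For polynomials of fixed degree given by rational coefficients, and rational $\mathcal B$, it then also runs in polynomial time in the bit model.

The factor (3.1) adapts to the graph at hand. It tends to $1$ uniformly on every class of graphs with a common subexponential bound on $\nu_k$. For polynomials of fixed degree with a fixed bandwidth, or on grids of fixed dimension, *every* fixed factor $\rho>1$ is therefore achieved with $\mathcal O(N(\varphi))$ operations.

## 4. Optimality of the factor $\rho_\Delta$

Example 1 only limits methods that work with neighborhoods. We now show that the same limit applies to all polynomial-time methods.

A *constraint graph* is a multigraph in which every edge $c$ has an ordered pair of ends and a relation $R_c$ on a finite label set. Loops are allowed and count twice toward the degree. A labeling of the vertices *satisfies* $c$ if the labels at its ends form a pair in $R_c$. The following proposition is the central step.

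**Proposition 4.1 (hardness with a bound on every subset).** *Let $\Delta\ge3$ and $0<\delta\le1/4$. There are an integer $Q$ and a randomized polynomial-time reduction from SAT to $\Delta$-regular constraint graphs with at most $Q$ labels such that the following hold.*

1. *If the formula is satisfiable, some labeling satisfies at least a fraction $1-\delta$ of the edges.*
2. *Otherwise, with probability at least $2/3$, every vertex set $S$ contains at most $(1+2\delta)|S|$ satisfied edges under every labeling.*

We prove it in Sects. 4.1–4.3, translate it to Hessians in Sect. 4.4, and state the main result in Sect. 4.5.

The proof uses one external theorem. A *projection game* is a bipartite multigraph with sides $V$ and $U$ in which every edge $\xi$ carries a map $\pi_\xi:\Sigma\to\Sigma'$. A labeling assigns elements of $\Sigma$ to $V$ and elements of $\Sigma'$ to $U$. It satisfies $\xi$ if $\pi_\xi$ maps the label in $V$ to the label in $U$. The *value* is the largest fraction of edges that a labeling satisfies.

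**Theorem 4.2 (alphabet size versus soundness [17, Thm. 1.3]).** *For all $\tau,\eta>0$ there are arbitrarily large $q$ such that it is NP-hard to distinguish projection games with $|\Sigma|\le q$ and value at least $1-\eta$ from those with value at most $q^{-(1-\tau)}$.*

We discard isolated vertices, and we may assume that all vertices in $U$ have the same degree. To see this, replace each $u\in U$ by $\deg u$ copies. Give each copy $K$ edges by repeating the edges at $u$ as evenly as possible. The value changes by at most $\max_u\deg u/K$. For a suitable $K$ of polynomial size, this is absorbed by starting from $\tau/2$ and $\eta/2$.

### 4.1. Removal of an exceptional set

We use the operator notation of Dinur and Steurer [9]. Let $u\in U$ be the end of a uniformly random edge. Draw two edges $\xi,\xi'$ at $u$ independently and uniformly. Their ends $v_\xi,v_{\xi'}\in V$, together with the relation $\pi_\xi(a)=\pi_{\xi'}(a')$, form a random *basic constraint*. Both ends have the same law $\mu$.

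Throughout, $h$ denotes a nonnegative function of a vertex and a label. For a constraint $c$ with ends $v,v'$, let

$$
\bar h(v)=\sum_ah(v,a),\qquad h[c]=\sum_{(a,a')\in R_c}h(v,a)\,h(v',a').
$$

Norms and inner products in Sects. 4.1–4.3 average over vertices according to their law and sum over labels. The operator

$$
(Ph)(u,b)=\mathbb E_{\xi\mid u}\sum_{a:\,\pi_\xi(a)=b}h(v_\xi,a)
$$

preserves nonnegativity. It satisfies $\|Ph\|^2=\mathbb E\,h[c]$ for a random basic constraint $c$.

**Conditions 4.3.** Let $0<\tau\le1/52$, and let the game have value at most $q^{-(1-\tau)}$. With $L=\lceil\log_2q\rceil$, assume $q$ is so large that $4(2L+1)\tau^{-2}+2\le q^\tau$.

A game of small value may contain small subsets on which many constraints can be satisfied. The next lemma collects these in a single set $Z$. The reduction never needs to find $Z$.

**Lemma 4.4 (exceptional set).** *Assume Conds. 4.3 hold. There is $Z\subseteq V$ with $\mu(Z)\le\tau^2$ such that*

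$$
\|Ph\|^2\le q^{-(1-2\tau)}\|\bar h\|^2
$$

*for all $h\ge0$ that vanish on $Z\times\Sigma$.*

*Proof.* If $\bar h\le1$, then $\sum_b(Ph)(u,b)\le1$ and therefore

$$
\|Ph\|^2\le\mathbb E_u\max_b(Ph)(u,b)\le q^{-(1-\tau)}.\tag{4.1}
$$

The second inequality holds because the middle term is the expected fraction of edges satisfied by a random partial labeling drawn from $h$, with the maximizing labels on $U$.

Let $d=q^{-(1-\tau)}\tau^{-2}$. Call $S\subseteq V$ *heavy* if some $h\ge0$ satisfies $\bar h\le1_S$ and $\|Ph\|^2\ge d\mu(S)$. The empty set is heavy. A disjoint union of heavy sets is heavy, because the cross terms are nonnegative. Let $Z$ be an inclusion-maximal heavy set. Then (4.1) gives $\mu(Z)\le\tau^2$, and maximality gives

$$
\|Ph\|^2\le d\mu(S)\quad\text{if }\bar h\le1_S\text{ and }S\cap Z=\emptyset.\tag{4.2}
$$

Now let $h$ vanish on $Z\times\Sigma$. For $j\in\mathbb Z$, let $h_j$ be its restriction to the vertices with $2^{j-1}<\bar h(v)\le2^j$. By (4.2), $\|Ph_j\|^2\le4d\|\bar h_j\|^2$. Hence

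$$
\sum_{|i-j|\le L}\langle Ph_i,Ph_j\rangle\le(2L+1)\sum_j\|Ph_j\|^2\le4(2L+1)d\,\|\bar h\|^2.
$$

If the levels of $v$ and $v'$ differ by more than $L$, then $\bar h(v)$ and $\bar h(v')$ differ by a factor of at least $q$. In this case $\bar h(v)\bar h(v')\le(\bar h(v)^2+\bar h(v')^2)/q$. The terms with $|i-j|>L$ thus sum to at most $2\|\bar h\|^2/q$. Adding the two estimates and using Conds. 4.3 proves the claim. ∎

### 4.2. Repetition with free coordinates

We define a random constraint on the vertex set $V^\ell$ with labels in $\Sigma^\ell$, and we let $Q=q^\ell$. The $\ell$ coordinates are drawn independently. With probability $1-\tau$, a coordinate is a basic constraint. With probability $\tau$ it is *free*: its two ends are independent with law $\mu$, and all label pairs are allowed. The constraint is satisfied if all its coordinates are. Both ends have the law $\mu^{\otimes\ell}$. Unchecked coordinates of this kind go back to Feige and Kilian [10]. Here they keep the constraints that involve $Z$ in many coordinates from concentrating on a small vertex set.

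For the analysis, call a coordinate *spoiled* if it is free or has an end in $Z$. Call the constraint *bad* if more than $10\tau\ell$ coordinates are spoiled, and *good* otherwise.

**Lemma 4.5 (bad and good constraints).** *Assume Conds. 4.3 hold, and let $c$ be the random constraint just defined, with ends $v,v'$. For all $f\ge0$ on $V^\ell$ and $h\ge0$ on $V^\ell\times\Sigma^\ell$,*

$$
\mathbb E\big[1_{\rm bad}\,f(v)f(v')\big]\le\exp(-\tau^3\ell)\,\|f\|^2,\tag{4.3}
$$

$$
\mathbb E\big[1_{\rm good}\,h[c]\big]\le Q^{-(1-13\tau)}\|\bar h\|^2.\tag{4.4}
$$

*Proof.* For (4.3), first consider one coordinate. Define the self-adjoint operator $A$ on $L^2(\mu)$ by

$$
\langle f,Ag\rangle=\mathbb E\big[(1+\tau^21_{\rm spoiled})f(v)g(v')\big].
$$

Let $f\ge0$ with $\|f\|=1$, and let $y=\|f-\mathbb Ef\|$. Then

$$
\mathbb E[f(v)f(v')]\le(1-\tau)+\tau(\mathbb Ef)^2=1-\tau y^2.
$$

Since $\|1_Zf\|\le\sqrt{\mu(Z)}+y\le\tau+y$, we also have

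$$
\mathbb E[1_{\rm spoiled}f(v)f(v')]\le\tau+2\|1_Zf\|\le3\tau+2y.
$$

Thus $\langle f,Af\rangle\le1+3\tau^3+2\tau^2y-\tau y^2\le1+4\tau^3$. The kernel of $A$ is nonnegative, so $\|A\|\le1+4\tau^3$ and $\|A^{\otimes\ell}\|\le\exp(4\tau^3\ell)$. In the quadratic form of $A^{\otimes\ell}$, every bad constraint carries a weight of at least $(1+\tau^2)^{10\tau\ell}\ge\exp(5\tau^3\ell)$. This proves (4.3).

For (4.4), fix a set $J$ of at least $(1-10\tau)\ell$ coordinates. Let $F_J$ be the expectation of $h[c]$ after two changes. We multiply by the indicator that no coordinate in $J$ is spoiled, and we drop the relations in all coordinates outside $J$. The left-hand side of (4.4) is at most $\sum_JF_J$.

Define $P_Zh=P(1_{V\setminus Z}h)$ and $Th=\bar h$ on one coordinate. Let $g$ result from $h$ by applying $P_Z$ in the coordinates in $J$ and $T$ in the others. Then

$$
F_J=(1-\tau)^{|J|}\,\mathbb E\sum_{b_J}g(u_J,b_J,v_{J^c})\,g(u_J,b_J,v'_{J^c})\le\|g\|^2
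$$

by the Cauchy–Schwarz inequality.

We now replace $P_Z$ by $T$, one coordinate at a time, as in [9]. In each step, apply the operators of all other coordinates first and fix their output arguments. What remains is a nonnegative function $h'$ on $V\times\Sigma$, and Lem. 4.4 gives $\|P_Zh'\|^2\le q^{-(1-2\tau)}\|Th'\|^2$. Integrating over the fixed arguments and iterating yields $\|g\|^2\le q^{-(1-2\tau)|J|}\|\bar h\|^2$.

There are at most $2^\ell\le Q^\tau$ sets $J$, and $(1-2\tau)(1-10\tau)\ge1-12\tau$. This proves (4.4). ∎

### 4.3. Reduction of the degree

Let $\ell$ and the rational number $\tau$ be fixed. Since all vertices in $U$ have the same degree, the distribution from Sect. 4.2 is the uniform distribution on a list of $W$ constraints, with repetitions, that can be written down in polynomial time. Let $\deg v\ge1$ be the number of ends at $v\in V^\ell$ in this list. Note that $|V^\ell|\le W$.

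Random sparsification of constraint systems was used in [16, 22]. We need the following variant, with an integer parameter $m$. Replace each $v$ by a *cloud* of $n_v=m\deg v$ vertices, each with $\Delta$ slots. Take $\Delta m$ copies of every constraint in the list as edges. For each $v$ independently, attach the $\Delta n_v$ ends at $v$ to the slots of its cloud by a uniformly random bijection. The result is a $\Delta$-regular constraint graph with $n=2mW$ vertices, and $n_v=n\,\mu^{\otimes\ell}(v)$.

A *core of order $s\ge1$* consists of a set $S$ of $s$ vertices, a labeling of $S$, and a set $F$ of satisfied edges inside $S$ in which every vertex of $S$ has degree at least two.

**Lemma 4.6 (weighted number of cores).** *Consider this construction for a list of constraints with at most $Q$ labels. Assume the weights $\omega(c)\ge0$ satisfy $\mathbb E[\omega(c)h[c]]\le2\|\bar h\|^2$ for all $h\ge0$. For $s\ge W$, the expected sum of $\prod_{c\in F}\omega(c)$ over all cores of order $s$ is at most $(C_\Delta Q)^s$, where $C_\Delta=4\exp(1+\mathrm e^2\Delta)$.*

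*Proof.* Fix $S$ and its labeling. Let $s_v$ vertices of $S$ lie in the cloud of $v$, and let $s_{v,a}$ of them have label $a$. Products over $v$ below run over the clouds with $s_v>0$. Define $h(v,a)=s_{v,a}/\sqrt{n_vs_v}$ on these clouds and $h=0$ elsewhere. Then $\|\bar h\|^2=s/n$.

Fix a set $F$ of edges, and assign their ends to vertices of $S$ in the proper clouds such that a core results. Let $t_v$ of these ends belong to $v$. The probability that they are attached as prescribed is at most

$$
\prod_v\frac{\Delta^{t_v}}{\Delta n_v(\Delta n_v-1)\cdots(\Delta n_v-t_v+1)}\le\prod_v\Big(\frac{\mathrm e}{n_v}\Big)^{t_v},\tag{4.5}
$$

since $r(r-1)\cdots(r-t+1)\ge(r/\mathrm e)^t$ for $t\le r$. In a core, $t_v\ge2s_v$. Together with $s_v\le n_v$, this bounds (4.5) by

$$
\prod_v\Big(\frac{s_v}{n_v}\Big)^{s_v}\ \prod_v\Big(\frac{\mathrm e}{\sqrt{n_vs_v}}\Big)^{t_v}.
$$

The second product has one factor for each end. Multiply it by the weight of $F$, and sum over all $F$ and all assignments of ends that satisfy the edges, now ignoring the degree condition. An edge $c\in F$ contributes $\mathrm e^2\omega(c)h[c]$. The sum is therefore

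$$
\prod_{\text{edges }c}\big(1+\mathrm e^2\omega(c)h[c]\big)\le\exp\Big(\mathrm e^2\,\frac{\Delta n}2\,\mathbb E[\omega(c)h[c]]\Big)\le\exp(\mathrm e^2\Delta s).
$$

It remains to sum over $S$ and its labelings. For given numbers $s_v$, we have $\prod_v\binom{n_v}{s_v}(s_v/n_v)^{s_v}\le\mathrm e^s$. There are at most $2^{s+W}\le4^s$ choices of these numbers and at most $Q^s$ labelings. ∎

*Proof of Prop. 4.1.* We choose the constants in the following order. Let $\tau=1/\lceil52/\delta\rceil$. Choose $\ell$ such that $C_\Delta\exp(-\delta\tau^3\ell)\le1/20$, and let $\eta=\delta/(2\ell)$. Take $q$ from Thm. 4.2, large enough for Conds. 4.3. Apply the constructions above with

$$
m=\big(40W(8\Delta W^3)^2\big)^{\lceil1/\delta\rceil}.
$$

The resulting graph has polynomial size.

Assume the game has value at least $1-\eta$. Use an optimal labeling in every coordinate, and give all vertices of a cloud the same label. A basic constraint fails with probability at most $2\eta$. At most a fraction $2\ell\eta=\delta$ of the edges is therefore violated, for every outcome of the random bijections.

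Now assume the value is at most $q^{-(1-\tau)}$. Suppose that, under some labeling, a set $S$ contains more than $(1+2\delta)|S|$ satisfied edges. Choose such an $S$ inclusion-minimal. Deleting a vertex that meets at most one of these edges would preserve the inequality, so we have a core. If at most $\delta|S|$ of its edges are bad, more than $(1+\delta)|S|$ are good, and we repeat the minimality argument with the good edges. Hence there is a core of some order $s$, with more than $(1+\delta)s$ edges, of one of two types:

- (i) all its edges are good;
- (ii) more than $\delta s$ of its edges are bad.

Consider $s\ge W$ first. For type (i), apply Lem. 4.6 with $\omega=Q^{1-13\tau}1_{\rm good}$, which is admissible by (4.4). Since $(1-13\tau)(1+\delta)\ge1+\delta/2$, such a core has weight at least $Q^{(1+\delta/2)s}$. The probability that one exists is at most $(C_\Delta Q^{-\delta/2})^s\le20^{-s}$. Here we used $Q^{1/2}\ge2^{\ell/2}\ge\exp(\tau^3\ell)$.

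For type (ii), we forget the labels. That is, we apply Lem. 4.6 with a single label that satisfies all constraints, and with $\omega=1+\exp(\tau^3\ell)1_{\rm bad}$. This is admissible by (4.3) and $\mathbb E[f(v)f(v')]\le\|f\|^2$. The probability that such a core exists is at most $(C_\Delta\exp(-\delta\tau^3\ell))^s\le20^{-s}$.

Finally, let $s<W$ and $t=\lceil(1+\delta)s\rceil\le2s$. By (4.5) and $n_v\ge m$, the probability that some $s$ vertices contain $t$ edges is at most

$$
(2mW)^s(\Delta mW)^t\,s^{2t}(\mathrm e/m)^{2t}\le\big(2W(8\Delta W^3)^2m^{-\delta}\big)^s\le20^{-s}.
$$

Summing the three bounds over $s\ge1$ gives a failure probability of at most $3/19<1/3$. ∎

### 4.4. Realization of constraints as Hessians

We want an off-diagonal Hessian entry that is switched on only if a constraint is satisfied. An ordinary cutoff function would create diagonal entries of the same order and destroy the sharp constant. A cutoff on a logarithmic scale avoids this. The device is the classical one for showing that mixed derivatives are not bounded by pure ones in the maximum norm (cf. [8]).

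We identify the labels with the points $1/Q,2/Q,\dots,1$. Every $y\in[0,1]$ is assigned its nearest label, with a fixed rule for ties.

**Lemma 4.7 (polynomial for one constraint).** *Let $R$ be a relation on the labels, and let $\gamma>0$. There are a polynomial $f_R(y,z)$ with rational coefficients and a function $\chi_R:[0,1]^2\to[0,1]$ such that*

$$
\Big\|\nabla^2f_R-\chi_R\begin{pmatrix}0&1\\1&0\end{pmatrix}\Big\|\le\gamma\quad\text{on }[0,1]^2.
$$

*Moreover, $\chi_R=1$ on $R$, and $\chi_R(y,z)=0$ unless the labels assigned to $y$ and $z$ form a pair in $R$.*

*Proof.* Fix a smooth $\zeta:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,-2]$ and $0$ on $[-1,\infty)$. For $K\ge1$ and $r=\sqrt{y^2+z^2}$, let $\chi(y,z)=\zeta(K^{-1}\ln r)$, with $\chi(0,0)=1$. This function is smooth and vanishes for $r\ge\exp(-K)$. It satisfies $\|\nabla\chi\|=\mathcal O(1/(Kr))$ and $\|\nabla^2\chi\|=\mathcal O(1/(Kr^2))$. By the product rule,

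$$
\nabla^2(yz\chi)=\chi\begin{pmatrix}0&1\\1&0\end{pmatrix}+\mathcal O(1/K)
$$

uniformly on $\mathbb R^2$. Choose $K$ such that the error is at most $\gamma/2$ and $\exp(-K)<1/(2Q)$.

Translate $\chi$ and $yz\chi$ to each point of $R$. Translates to different points have disjoint supports. Let $\chi_R$ be the sum of the translates of $\chi$. Polynomials with rational coefficients are dense in $C^2([0,1]^2)$. We can thus choose $f_R$ such that its Hessian is within $\gamma/2$ of that of the sum of the translates of $yz\chi$. ∎

For a $\Delta$-regular constraint graph whose edge $c$ has ends $i_c,j_c$, define

$$
\psi(x)=\sum_cf_{R_c}(x_{i_c},x_{j_c}).\tag{4.6}
$$

This function has a sparsity graph of maximum degree at most $\Delta$. For $x\in[0,1]^n$ and $u\in\mathbb R^n$, Lem. 4.7 gives

$$
\Big|u^T\nabla^2\psi(x)u-\sum_c2\chi_{R_c}(x_{i_c},x_{j_c})\,u_{i_c}u_{j_c}\Big|\le\gamma\sum_c(u_{i_c}^2+u_{j_c}^2)=\gamma\Delta\|u\|^2.\tag{4.7}
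$$

**Proposition 4.8 (hard instances).** *Let $\Delta\ge3$ and $0<\epsilon<1$. There are $D$ and a randomized polynomial-time reduction from SAT to rational polynomials $\varphi$ of degree at most $D$, with a sparsity graph of maximum degree at most $\Delta$, such that the following hold on the unit cube.*

1. *If the formula is satisfiable, then $[\lambda^*]\supseteq(\Delta-\epsilon)[-1,1]$.*
2. *Otherwise, $[\lambda^*]\subseteq(2\sqrt{\Delta-1}+\epsilon)[-1,1]$ with probability at least $2/3$.*

*Proof.* Apply Prop. 4.1 and form (4.6). For fixed $\delta$ and $\gamma$, only finitely many relations occur. The polynomials $f_R$ can thus be built into the reduction, and their degree is bounded by a constant $D$. Let $\varphi(x,x')=\psi(x)-\psi(x')$. Then $[\lambda^*]$ is symmetric about zero, with radius $\max_x\|\nabla^2\psi(x)\|$.

In the first case, let $x$ be the labeling from Prop. 4.1 and $u=(1,\dots,1)^T$. By (4.7), the radius is at least $(1-\delta-\gamma)\Delta$.

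In the second case, let $x\in[0,1]^n$ be arbitrary. Only edges satisfied by the labels assigned to $x$ contribute to the sum with $\chi_{R_c}$ in (4.7). Proposition 4.1 and Lem. A.1 bound the radius by

$$
2\sqrt{(1+2\delta)(\Delta-1-2\delta)}+\gamma\Delta.
$$

Both claims follow for sufficiently small $\delta$ and $\gamma$. ∎

### 4.5. The threshold

Let $\mathcal P(\Delta,D)$ be the class of problems (1.1) in which $\varphi$ is a polynomial of degree at most $D$ with a given sparsity graph of maximum degree at most $\Delta$.

**Theorem 4.9 (sharp threshold).** *Let $\Delta\ge3$, and let $\rho_\Delta$ and $\kappa_\Delta$ be as in (1.2).*

*(a) Fix $D$ and $\rho>\rho_\Delta$. On $\mathcal P(\Delta,D)$, a deterministic algorithm computes an interval with*

$$
[\lambda^*]\subseteq[\lambda]\subseteq\rho\odot[\lambda^*]
$$

*using $\mathcal O(N(\varphi))$ operations. For every fixed $\kappa<\kappa_\Delta$, one can choose $\rho$ such that $\underline\lambda>0$ whenever $\underline\lambda^*>0$ and the condition number is at most $\kappa$.*

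*(b) Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. For every $\rho<\rho_\Delta$ there is $D$ such that no bounded-error randomized polynomial-time algorithm solves (1.1) on $\mathcal P(\Delta,D)$ with $\operatorname{rad}[\lambda]\le\rho\operatorname{rad}[\lambda^*]$. For every $\kappa>\kappa_\Delta$ there is $D$ such that no such algorithm distinguishes, within $\mathcal P(\Delta,D)$, functions with $\underline\lambda^*>0$ and condition number at most $\kappa$ from functions that are not convex on $\mathcal B$.*

*Proof.* (a) By Lem. 3.1, we can choose $k$, and then $\epsilon$ and $M$, such that the factor in (3.2) is at most $\rho$. These choices depend only on $\Delta$, $\rho$, and $D$. Propositions 3.3 and 3.4 give the first claim. The lower endpoint of $\rho\odot[1,\kappa]$ is positive if and only if $\kappa<(\rho+1)/(\rho-1)$. For $\kappa<\kappa_\Delta$, this holds when $\rho$ is close enough to $\rho_\Delta$.

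(b) Choose $\epsilon$ such that $\rho(2\sqrt{\Delta-1}+\epsilon)<\Delta-\epsilon$. The radius of the returned interval then separates the two cases of Prop. 4.8, which puts SAT in BPP.

For the second claim, take a rational $\epsilon$ and add $\frac12(\Delta-2\epsilon)$ times the squared norm of the argument to $\varphi$. This preserves the sparsity graph. In the first case of Prop. 4.8, we obtain $\underline\lambda^*\le-\epsilon$, so the function is not convex on the unit cube. In the second case,

$$
[\lambda^*]\subseteq\big[\Delta-2\sqrt{\Delta-1}-3\epsilon,\ \Delta+2\sqrt{\Delta-1}\big].
$$

For small $\epsilon$, the lower endpoint is positive and the condition number is at most $\kappa$. ∎

Part (b) also explains why we measure accuracy relative to the width of $[\lambda^*]$. A bound $\underline\lambda$ with a relative error below one would decide the sign of $\underline\lambda^*$.

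## 5. Comparison with established methods

Table 5.1 lists the thresholds. It also shows the factor (3.1) for small $k$, evaluated at the largest possible $\nu_k$.

**Table 5.1.** Worst-case dilation factors and condition number thresholds (rounded).

| $\Delta$ | $\theta_1$ | $\theta_2$ | $\theta_4$ | $\rho_\Delta$ | $\kappa_\Delta$ |
|---|---|---|---|---|---|
| 3 | 2.00 | 1.44 | 1.22 | 1.06 | 33.97 |
| 4 | 2.24 | 1.60 | 1.34 | 1.15 | 13.93 |
| 5 | 2.45 | 1.75 | 1.46 | 1.25 | 9.00 |
| 10 | 3.32 | 2.35 | 1.97 | 1.67 | 4.00 |

The next example shows that the established methods can lose almost a factor $\Delta$. Already $k=1$ therefore improves on their worst case.

**Example 2 (couplings that exclude each other).** Take a simple $\Delta$-regular bipartite graph. Let the label of a vertex select one of its edges, and let an edge be satisfied if both ends select it. Consider $\psi$ from (4.6) on $[0,1]^n$. The satisfied edges always form a matching, so (4.7) gives $[\lambda^*]\subseteq(1+\gamma\Delta)[-1,1]$.

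Every entry that belongs to an edge reaches at least $1-\gamma$ somewhere, and all diagonal entries have modulus at most $\gamma\Delta$. Any interval Hessian therefore contains a matrix that attains these edge values simultaneously. Test it with the all-ones vector and with the sign vector of the bipartition. It follows that the bounds of Hertz and Rohn, and hence those of Gershgorin, contain $(1-2\gamma)\Delta[-1,1]$. This holds even if the interval Hessian is exact.

Now apply the arithmetic of [21] to a codelist that evaluates the terms of (4.6) separately and adds them. The interval computed for each term contains $(1-\gamma)[-1,1]$. The rules for sums use only these intervals and the index sets. Their result must thus remain valid if all terms are replaced by $\frac{1-\gamma}2(x_i^2+x_j^2)$, or all by its negative. Hence it contains $(1-\gamma)\Delta[-1,1]$.

For $\Delta=3$ and small $\gamma$, the function $\psi(x)+\|x\|^2$ has tight bounds close to $[1,3]$. The established methods return at best about $[-1,5]$ and miss its convexity. Algorithm 3.2 with $k=2$, small $\epsilon$, and large $M$ returns an interval inside $[0.55,3.45]$.

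## 6. Conclusion

We determined the best worst-case factor for Hessian spectral bounds of sparse polynomials on hyperrectangles, assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Above $\Delta/(2\sqrt{\Delta-1})$, reduced Hessians on small neighborhoods suffice, and the cost is linear for every fixed degree. Below it, no polynomial-time method succeeds for all fixed degrees. The analogous transition for convexity certificates occurs at the condition number $\kappa_\Delta$.

Two limitations remain. The constant in the running time grows doubly exponentially in $1/(\rho-\rho_\Delta)$, and we have not tested the algorithm numerically. Moreover, the hard polynomials have a large degree. The threshold for a prescribed small degree, such as three, may be lower.

## Appendix A. Supplementary results

We pass from bounds on subsets to bounds on quadratic forms twice. The dyadic decomposition in Lem. 4.4 follows Bilu and Linial [4] and loses a logarithmic factor, which is harmless there. In Prop. 4.8 we need the sharp constant. The following inequality is essentially due to Hayes [13]. We include a proof that covers real $d$, loops, and multiple edges.

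**Lemma A.1 (edge density and spectral radius).** *Consider a multigraph of maximum degree at most $\Delta$ in which every vertex set $S$ contains at most $d|S|$ edges, where $0\le d\le\Delta/2$. Then, for all $u\in\mathbb R^n$,*

$$
\sum_{\text{edges }\{i,j\}}2|u_iu_j|\le2\sqrt{d(\Delta-d)}\,\|u\|^2.
$$

*Proof.* Let $\|u\|=1$. Let $X$ and $Y$ be the sums over all edges of $\min\{u_i^2,u_j^2\}$ and $\max\{u_i^2,u_j^2\}$, respectively. The degree bound gives $X+Y\le\Delta$. With $S_t=\{i\mid u_i^2>t\}$,

$$
X=\int_0^\infty\#\{\text{edges inside }S_t\}\,dt\le d\int_0^\infty|S_t|\,dt=d.
$$

By the Cauchy–Schwarz inequality, the sum in question is at most $2\sqrt{XY}\le2\sqrt{X(\Delta-X)}$. This expression increases with $X$ on $[0,\Delta/2]$, which proves the claim. ∎
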